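# Inertia and KPZ growth in one-dimensional public goods games with large groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral inertia raises the critical synergy factor $r^\star$ of the spatial public goods game, an effect that has been attributed to slower coarsening. We ask what the developing pattern looks like near $r^\star$, and whether inertia can be read from it. We consider a ring with group size $G\to\infty$, selection strength $\delta=G^{-\alpha}$ with $1/2<\alpha<2/3$, a population of order $\delta^{-2}$, a random initial state, and $r=r^\star(1+O(\delta^2G))$. We prove that the rescaled deviation of the local cooperation level from $1/2$, minus a bounded uniform drift, converges to the solution of the Kardar–Parisi–Zhang (KPZ) equation. After a change of the time unit, the limit is the same for every inertia. The weak-selection formula for $r^\star$ supplies the renormalization constant of the equation, and its finite-population term cancels the finite-size correction of the KPZ velocity. In this regime, inertia can reverse the trend of the cooperation level without changing the limiting pattern or the speed at which it forms.

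**Highlights**

- Near its threshold, the large-group game on a ring has a KPZ scaling limit
- The critical synergy factor acts as a renormalization constant
- Inertia enters this limit only through the clock and a uniform drift
- The proof needs no invariant measure

## 1. Introduction

Under weak selection, the condition for cooperation success on a transitive graph can be calculated exactly [1,2]. Wang and Szolnoki [3] did this for public goods games in which a focal player multiplies its own fitness by $\mathrm e^\tau$. On the lattices they studied, the threshold $r^\star$ grows with the inertia $\tau$, from the death-birth value to the birth-death value. They explained this by slower coarsening. Later works treat arbitrary networks [4] and individual updating rules [5].

These thresholds come from a derivative at zero selection strength, so they only involve the patterns of neutral drift. They leave a natural question open. When selection is strong enough to shape the pattern, but cost and benefit balance at $r\approx r^\star$, what pattern forms, and does it depend on inertia?

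We answer this on a ring with large groups, for $\delta=G^{-\alpha}$ with $1/2<\alpha<2/3$, during the stage in which the cooperation level is still close to $1/2$. The pattern obeys the KPZ equation [6], with coefficients that do not depend on inertia once the clock is adjusted.

The closest scaling limits concern voter models and their perturbations. They give heat equations with Wright–Fisher noise [7,8] or reaction–diffusion equations [9], in which selection is a finite reaction term. Here the effects of cost and benefit both diverge, and a squared gradient survives their cancellation. The idea that random fluctuations and a gradient nonlinearity can together favor a costly type appears, for a different model, in Hallatschek's work [10].

Our proof follows the microscopic Cole–Hopf strategy of Gärtner [11] and Bertini and Giacomin [12]. Approximate versions were developed for exclusion processes by Dembo and Tsai [13] and by Yang [14], who also allows unknown invariant measures. Hairer and Quastel [15] treated continuum growth models. These results do not cover imitation dynamics. The new ingredient is a transform whose gradient approximates the reproductive values of the players.

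## 2. Model

We use the model of Ref. [3] on the ring $\mathbb Z_N$. Each agent has $k=2R$ neighbors, and the group $\Omega_i=\{i-R,\dots,i+R\}$ has size $G=k+1$. Write
$$(Mf)_i=\frac1G\sum_{j\in\Omega_i}f_j,\qquad \Lambda=I-M .$$
Let $s_i=1$ for a cooperator and $s_i=0$ for a defector. With unit contribution and synergy factor $r$, the payoff averaged over an agent's groups is $\pi=rM^2s-s$. Fitness is $F_i=\exp(\delta\pi_i)$.

Initially, the strategies are independent and uniform. Each agent becomes focal at rate one per Monte Carlo (MC) step. A focal agent $i$ copies a neighbor $j$ with probability
$$\frac{F_j}{\mathrm e^\tau F_i+\sum_{l\in\Omega_i\setminus\{i\}}F_l}.$$
The threshold found in Ref. [3] is
$$r^\star=\frac{(N-2)kG^2+2(N-1)G^2\mathrm e^\tau}{Nk^3p^{(3)}+Nk(G+2)-2kG^2+2G(N-G)\mathrm e^\tau}.\tag{1}$$
On our ring, the three-step return probability is $p^{(3)}=3(k-2)/(4k^2)$.

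We define
$$\theta=\frac G{k+\mathrm e^\tau},\qquad \beta=\delta r,\qquad \epsilon=\frac{\beta^2}G,\qquad \mu=\frac{2-\theta}{2\epsilon}\Big(\frac G{r^\star}-\frac Gr\Big).$$
Throughout, $G\to\infty$ under the assumptions
$$\delta=G^{-\alpha},\quad \tfrac12<\alpha<\tfrac23,\qquad r\asymp G,\qquad \frac{\epsilon N}G\to L\in(0,\infty),\qquad \mu=O(1).\tag{2}$$
The inertia $\tau\in[-\infty,\infty)$ may depend on $G$ arbitrarily. It follows that $\epsilon\asymp\delta^2G\to0$, $N\asymp\delta^{-2}$, and $\epsilon\beta\to\infty$. The condition on $\mu$ means $r=r^\star(1+O(\delta^2G))$, which includes $r=r^\star$.

Our observable is the rescaled cooperation level of a group,
$$H_G(T,x)=2\beta\Big((Ms)_{\lfloor Nx/L\rfloor}-\frac12\Big)\quad\text{after }\frac T{\theta\epsilon^2}\text{ MC steps},\qquad x\in\mathbb T=\mathbb R/L\mathbb Z .$$

## 3. Theoretical analysis

We first construct a function of the configuration whose drift is almost linear, and then pass to the limit. From now on, one unit of time $t$ is $1/\theta$ MC steps.

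### 3.1. Updating strategies

Set
$$\sigma=\beta(s-\tfrac12),\quad g=M\sigma,\quad h=M^2\sigma,\quad E=\mathrm e^h,\quad Z=\mathrm e^{2h},\quad P=I-\theta\Lambda .$$
Products and quotients of fields are pointwise. The matrix $P$ is symmetric and stochastic, and $F_i\propto E_i\mathrm e^{-\sigma_i/r}$. Hence agent $i$ flips at rate
$$c_i=\frac{c_i^0\,\mathrm e^{2\sigma_i/r}}{1+\theta c_i^0(\mathrm e^{2\sigma_i/r}-1)},\qquad c_i^0=\sum_{j:\,s_j\ne s_i}\frac{M_{ij}E_j}{(PE)_i}=\frac{\gamma_i}2-\frac{2\sigma_i}{\beta^2}\frac{M(E\sigma)_i}{(PE)_i},\tag{3}$$
where $\gamma=ME/PE$. With $\lambda=G/r$, the drift of $\sigma$ is
$$b=-2\sigma c=b^0-\epsilon\lambda\,c^0(1-\theta c^0)+O(\beta\delta^2),\qquad b^0=\frac{M(E\sigma)-\sigma ME}{PE},\tag{4}$$
as long as $c^0$ is bounded.

### 3.2. Local expansions

The field $\sigma=\pm\beta/2$ is large pointwise, so we measure it by its interval sums. Let $\langle f\rangle=G^{-1}\sum_if_i$ and $D_yf=f_{\cdot+y}-f$. Define
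$$\|f\|_i=\max_I|\langle\mathbf 1_If\rangle|,\qquad [f]_i=\|f-(Mf)_i\|_i,$$
where $I$ runs over the subintervals of $[i-20G,i+20G]$. Omitting $i$ means maximizing over it. Let $\|f\|_{\rm Lip}=\|f\|_\infty+G\|D_1f\|_\infty$. The definitions and Abel summation give
$$\|Mf\|_\infty\le\|f\|\le C\|f\|_\infty,\qquad \|Mf\|_{\rm Lip}\le3\|f\|_\infty,\qquad \|f_1f_2\|\le C\|f_1\|_{\rm Lip}\|f_2\|.\tag{5}$$
The same bounds hold locally.

Put $\eta=\epsilon^{0.499}$ and $\ell_y=1+|y|/G$. A field is *regular* if $\|D_yf\|\le\eta\sqrt{\ell_y}$ for all $y$. A random field is *moment-regular* if every $\|D_yf\|_i$ has $L^p$ norm at most $C_p\sqrt{\epsilon\ell_y}$, for all $p<\infty$.

Until Section 3.5, we assume that $\sigma$ is regular and $\|g\|_\infty\le K$. Constants may depend on $K$ and on the constants in (2), but not on $G$ or $\tau$. All estimates remain valid with $2\eta$ and $2K$. This covers the states reached during one flip, which changes the norms by $O(\beta/G)$.

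Write $\partial_j=G\,\partial/\partial\sigma_j$, and let $\partial^n\Theta$ be the field $(\partial_j^n\Theta)_j$. By (3) and (5), both $c$ and $c^0$ equal $\gamma/2+O(1/\beta)$. Taylor's formula therefore gives the generator
$$\mathcal L\Theta=\langle b^0\partial\Theta\rangle+\frac\epsilon4\big\langle\gamma\,\partial^2\Theta-\lambda\gamma(2-\theta\gamma)\,\partial\Theta\big\rangle+O\Big(\frac\epsilon\beta\sum_{n=1}^3\langle|\partial^n\Theta|\rangle\Big).\tag{6}$$
Here $|\partial^3_j\Theta|$ is maximized along the flip of $j$. Note that $\epsilon/\beta=o(\epsilon^2)$.

A *local form* of degree $n$ is a translation-covariant multilinear map with
$$|A_i(f_1,\dots,f_n)|\le C[f_1]_i\cdots[f_n]_i .$$
It is *even* or *odd* according to its behavior under reflection about $i$.

We will expand finite-range expressions that are unchanged when a constant is added to $\sigma$. After subtracting $g_i$, the fields $\sigma$, $g$ and $h$ are $O(\eta)$ near $i$ in the norms $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm Lip}$, respectively. In every expression below, $\sigma$ itself multiplies only Lipschitz factors, so (5) justifies Taylor expansion. A numerical subscript denotes a homogeneous part, which is a local form after one application of $M$. For example,
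$$b^0=-\Lambda\sigma+b_2+O(\eta^3)\ \text{ in }\|\cdot\|,\qquad \gamma=1+\gamma_1+O(\eta^2)\ \text{ in }\|\cdot\|_{\rm Lip}.$$

Test functions are smooth functions on the circle of length $N/G$. We write $\varphi_i=\varphi(i/G)$ and $|\varphi|_n=\sum_{l=n}^5\int|\varphi^{(l)}|$. The symbol $\simeq$ denotes equality up to
$$O\big((\eta^5+\epsilon/\beta)|\varphi|_0+\eta^3|\varphi|_1+\eta|\varphi|_2+|\varphi|_4\big).\tag{7}$$

Two summations by parts will be useful. First, $\langle\varphi Zf\rangle=\langle\varphi Z\,Mf\rangle+\langle f\Lambda(\varphi Z)\rangle$. Applying this twice and expanding $Z$ gives
$$\langle\varphi Zf\rangle=\langle\varphi Z\,M(f+2f\Lambda h)\rangle+O\big(\|f\|(\eta^2|\varphi|_0+|\varphi|_1)\big).\tag{8}$$
Second, an even linear local form of range at most $3G$ is convolution with an even kernel $\omega$, with zero sum and bounded $\ell^1$ norm. Thus
$$\begin{aligned}\langle\varphi Z\,\omega*f\rangle&=-\tfrac12\sum_y\omega_y\langle D_y(\varphi Z)\,D_yf\rangle\\&=-\Big\langle\varphi Z\sum_y\omega_yM(D_yh\,D_yf)\Big\rangle+O\big(\|\omega\|_{\ell^1}[f](\eta^2|\varphi|_0+|\varphi|_1)\big).\end{aligned}\tag{9}$$

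### 3.3. The critical synergy factor as a renormalization constant

If the fitnesses $E$ were frozen, imitation would be neutral drift on a graph with weights $E_iP_{ij}E_j$. The reproductive values on such a graph are its weighted degrees [16], here $\nu=E\,PE$. We therefore seek a function whose gradient is close to $2\nu$, and choose
$$\Phi=\mathrm e^g\,P\mathrm e^g .$$
Its derivatives are
$$\partial_j^n\langle\varphi\Phi\rangle=G^{n-1}\sum_{i,l}\varphi_iP_{il}(M_{ij}+M_{lj})^n\mathrm e^{g_i+g_l}.\tag{10}$$
Expanding $\varphi$ about $j$ gives
$$\partial\langle\varphi\Phi\rangle=2\varphi\nu+2\varphi Zq+\varphi'ZA+\text{remainder},\qquad q=\frac{M\Phi-\nu}Z.\tag{11}$$
Here $A$ is Lipschitz and odd, and it vanishes on constant fields. The local Lipschitz norm of the remainder is controlled by $\varphi''$ and $\varphi'''$. The constant part of $q$ is zero, and so is its linear part $M(g+Pg)-(h+Ph)$. Hence $q=q_2+q_3+O(\eta^4)$ in the Lipschitz norm.

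We pair (11) with $b^0$, starting from the last term.

*The remainder and the third term.* The remainder contributes $O(\eta|\varphi|_2)$. By (8), the third term contributes $\langle\varphi'ZV\rangle$ up to (7), where $V$ is an odd quadratic local form in $\sigma$.

*The second term.* By (8), this contributes $-\langle\varphi ZQ(\sigma,\sigma,\sigma)\rangle$, plus a quartic local form paired with $\varphi Z$. Here
$$Q(f_1,f_2,f_3)=2M\big(q_2(f_1,f_2)\,\Lambda f_3\big),\qquad |Q_i|\le C[f_1]_i[f_2]_i\|\Lambda f_3\|_i.\tag{12}$$

*The first term.* The symmetry of $M$ gives two exact identities:
$$\begin{aligned}2\langle\varphi\nu b^0\rangle&=-\frac1G\sum_{i,j}M_{ij}E_iE_j(\varphi_j-\varphi_i)(\sigma_j-\sigma_i),\\-\langle Z\Lambda\varphi\rangle&=-\frac1G\sum_{i,j}M_{ij}E_iE_j(\varphi_j-\varphi_i)\sinh(h_j-h_i).\end{aligned}$$
Their difference is
$$2\big\langle(\sigma-h)E\,\big(M(\varphi E)-\varphi ME\big)\big\rangle+O(\eta^3|\varphi|_1).$$
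The expansion of $M(\varphi E)-\varphi ME$ at $i$ begins with $\varphi'_iE_i\sum_jM_{ij}\frac{j-i}G(h_j-h_i)$. Up to (7), the difference is therefore another odd quadratic form paired with $\varphi'Z$, which we add to $V$. Moreover, $-\langle Z\Lambda\varphi\rangle\simeq a\langle Z\varphi''\rangle$ with $a=(1-G^{-2})/24$.

It remains to evaluate the second term of (6) for $\Theta=\Phi_i$. It equals $\epsilon Z_i$ times a smooth, reflection-symmetric function of the nearby differences $g_j-g_i$. By (10), its value on a constant field is $\epsilon^2mZ_i$, where
$$m=\frac{2-\theta}{2\epsilon}(\lambda_*-\lambda),\qquad \lambda_*=1+\frac\theta{2-\theta}\,G(M^3)_{ii},\qquad G(M^3)_{ii}=\frac34+\frac1{4G^2}.\tag{13}$$
On the time scale $\epsilon^{-2}$, the growth rate $m$ is thus the difference of two terms of order $1/\epsilon$. The first is generated by the fluctuations, and the second is the cost of cooperation.

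On the other hand, Eq. (1) can be rearranged as
$$\frac G{r^\star}=\frac{1+\frac k{k+2\mathrm e^\tau}\frac{k^2p^{(3)}+2}G-\frac{2G}N\frac{k+\mathrm e^\tau}{k+2\mathrm e^\tau}}{1-\frac2N\frac{k+\mathrm e^\tau}{k+2\mathrm e^\tau}}=\lambda_*-\frac{2G}{(2-\theta)N}+O\Big(\frac1G\Big).\tag{14}$$
Since $1/G=o(\epsilon)$, the two divergent terms cancel at the critical synergy factor, for every inertia:
$$m=\mu+1/L+o(1).\tag{15}$$

In the linear and quadratic parts of the function above, we may now replace $\lambda$ by $\lambda_*$. We then apply (9) to the linear part. Altogether,
$$\mathcal L\langle\varphi\Phi\rangle\simeq\big\langle Z\big(a\varphi''+(\epsilon^2m-Q+U^{\rm loc})\varphi+V\varphi'\big)\big\rangle,\tag{16}$$
where $U^{\rm loc}$ is a quartic local form plus $\epsilon$ times a quadratic one.

### 3.4. Removing the cubic term

The term $Q$ has size about $\epsilon^{3/2}$, which is too large on the time scale $\epsilon^{-2}$. We remove it with a perturbed test function (see Ref. [17] for this method).

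Let $S_u=\mathrm e^{-u\Lambda}$, $\bar u=1+u$, and $e_j=G\mathbf 1_{\{j\}}$, so that $\|e_j\|=1$. Appendix A proves
$$\begin{aligned}[S_uf]&\le C\bar u^{-1/2}\|f\|,&\|\Lambda S_uf\|&\le C\bar u^{-1}\|f\|,\\ [S_u\sigma]&\le C\eta\,\bar u^{-1/4},&\|\Lambda S_u\sigma\|&\le C\eta\,\bar u^{-3/4},\\ \tfrac1G\textstyle\sum_j[S_ue_j]_i&\le C\bar u^{-1/2},&\tfrac1G\textstyle\sum_j\|\Lambda S_ue_j\|_i&\le C\bar u^{-1}.\end{aligned}\tag{17}$$
The first two lines also hold for the maximum over $i$ of the $L^p$ norms of the local quantities. For moment-regular fields, $\sqrt\epsilon$ then replaces $\eta$.

Define
$$\Gamma=\int_0^\infty Q(S_u\sigma,S_u\sigma,S_u\sigma)\,du,\qquad \Psi=\Phi-Z\Gamma .$$
Let $\Gamma'[f]$ be the derivative of $\Gamma$ in the direction $f$. By (12) and (17),
$$|\Gamma_i|\le C\eta^3,\quad |\Gamma_i'[f]|\le C\eta^2\|f\|,\quad \langle|\partial^2\Gamma_i|\rangle\le C\eta,\quad \langle|\partial^3\Gamma_i|\rangle\le C.$$
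The four integrands decay as $\bar u^{-5/4}$, $\bar u^{-3/2}$, $\bar u^{-7/4}$ and $\bar u^{-2}$, respectively. Each individual derivative $\partial_j^n\Gamma_i$ is bounded as well. In particular, $\Psi=Z+O(\eta)$.

By construction, $\Gamma'[-\Lambda\sigma]=-Q$ and $\Gamma'[1]=0$. Also, $\partial Z_i=2Z_iM^2e_i$. Therefore (6) yields
$$\begin{aligned}\frac{\mathcal L(Z_i\Gamma_i)}{Z_i}={}&-Q_i+\Gamma_i'[b_2]-2\Gamma_i(\Lambda h)_i+\epsilon\,\Gamma_i'[M^2e_i]\\&+\frac\epsilon4\langle\gamma_1\partial^2\Gamma_i\rangle+\frac\epsilon4\langle\partial^2\Gamma_i\rangle+O(\eta^5+\epsilon/\beta).\end{aligned}\tag{18}$$
The last explicit term is linear in $\sigma$. We have $\langle\partial^2\Gamma_i\rangle=\int_0^\infty(\omega^u*S_u\sigma)_i\,du$, where
$$(\omega^u*f)_i=\frac2G\sum_j\big(Q_i(S_ue_j,S_ue_j,f)+2Q_i(f,S_ue_j,S_ue_j)\big).$$
This is an even local form with $\|\omega^u\|_{\ell^1}\le C/\bar u$. We apply (9) with $f=S_u\sigma$. Both the resulting quadratic term and the error carry the integrable factor $\bar u^{-5/4}$.

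Subtracting the contribution of (18) from (16) cancels $Q$ and leaves
$$\mathcal L\langle\varphi\Psi\rangle\simeq\big\langle Z\big(a\varphi''+(\epsilon^2m+U)\varphi+V\varphi'\big)\big\rangle.\tag{19}$$
Here $U=\int_0^\infty U^u\,du$, where $U^{\rm loc}$ is included with weight $\mathrm e^{-u}$. Each $U^u$ is a quartic form plus $\epsilon$ times a quadratic form. It has two properties.

**(U1)** For regular fields, $|U_i^u|\le C\eta^4\bar u^{-5/4}$. For moment-regular fields, $\|U_i^u\|_{L^p}\le C_p\epsilon^2\bar u^{-5/4}$. This follows from the decay rates above and Hölder's inequality.

**(U2)** The two forms in $U_i^u$ are mixtures, of bounded total weight, of multilinear forms bounded by $\prod_l[f_l]_{i+y_l}$. For bounded $u$, the rescaled shifts $y_l/G$ are tight. This holds because $S_u$ is the average of the shifts made by a rate-one random walk with steps of length at most $R$.

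We also need the noise. When $j$ flips, $\langle\varphi\Psi\rangle$ changes by $\pm(\beta/G)J_j$, where $J_j$ is the average of $\partial_j\langle\varphi\Psi\rangle$ along the flip. The predictable quadratic variation thus grows at rate $\epsilon\langle cJ^2\rangle$. By (12) and (17),
$$|\partial_j\Gamma_i|\le C\eta^2\int_0^\infty\big([S_ue_j]_i\,\bar u^{-1}+\|\Lambda S_ue_j\|_i\,\bar u^{-1/2}\big)du .$$
The right side is a deterministic function of $i-j$, with $\langle\cdot\rangle$-mass $O(\eta^2)$. Together with (10) and Young's inequality, this gives
$$\langle J^2\rangle\le C\langle\varphi^2\rangle,\qquad \|J\|_\infty\le C\|\varphi\|_\infty,\qquad J=2Z\varphi+O(\eta\|\varphi\|_\infty+\|\varphi'\|_\infty).\tag{20}$$

### 3.5. The scaling limit

Let $\xi$ be space-time white noise on $\mathbb T$. The Itô equation
$$\partial_T\mathcal Z=\tfrac1{24}\partial_x^2\mathcal Z+\sqrt2\,\mathcal Z\xi,\qquad \mathcal Z(0,\cdot)=1,\tag{21}$$
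has a pathwise unique continuous solution [18], which is strictly positive [19]. Its logarithm is the Cole–Hopf solution of the KPZ equation
$$\partial_TH=\tfrac1{24}\partial_x^2H+\tfrac1{24}(\partial_xH)^2+\sqrt2\,\xi .$$

**Theorem 1.** *There is a function $v=v(G,\tau)$, with $|v|$ bounded by an absolute constant $C_0$, such that the following holds. Under assumptions (2), for every sequence of inertia values and every $T_0<\infty$,*
$$H_G(T,x)-\Big(\mu+v+\frac1L\Big)T\ \Longrightarrow\ \log\mathcal Z(T,x)$$
*in law, uniformly on $[0,T_0]\times\mathbb T$.*

**Proof.** *Step 1: stopping.* Let $\mathcal M$ be the martingale part of $\sigma$, and let
$$X_t=S_t\sigma(0)+\int_0^tS_{t-s}\,d\mathcal M_s$$
be the linear approximation. Fix $K\ge1$. Let $\zeta$ be the first time at which $\|g\|_\infty>K$, or at which $\sigma$ or $X$ is not regular, capped at $T_0\epsilon^{-2}$. After $\zeta$, we let every site flip at rate $1/2$. All rates are then $1/2+o(1)$ at all times.

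Appendix B proves the following facts.

(a) $X_t$ is moment-regular, uniformly in $t$.

(b) $[\sigma(t)-X_t]\le C\epsilon^{0.66}$ for $t\le\zeta$.

(c) The variables $\epsilon^{-2}U_i(\sigma(t))\mathbf 1_{t<\zeta}$ and $\epsilon^{-1}V_i(\sigma(t))\mathbf 1_{t<\zeta}$ are bounded in every $L^p$.

(d) There is a bounded $v(G,\tau)$ such that, uniformly in $i$ and $t$,
$$\mathbb E\Big|\int_0^{t\wedge\zeta}Z_i(U_i-\epsilon^2v)\,ds\Big|+\mathbb E\Big|\epsilon\int_0^{t\wedge\zeta}Z_iV_i\,ds\Big|\to0 .$$

We work on the event $\|\sigma(0)\|\le\eta/4$, whose probability tends to one by Hoeffding's inequality.

*Step 2: tightness.* Let $p_u$ be the heat kernel of $a\partial_z^2$ on the circle of length $N/G$. Put $u_0=\epsilon^{-1/2}$ and
$$W(t,z)=\big\langle p_{u_0+t-t\wedge\zeta}(z-\cdot)\,\Psi(t\wedge\zeta)\big\rangle .$$
Regularity gives
$$W(t,i/G)=\mathrm e^{2g_i(t)}+O(\eta\,\epsilon^{-1/8})\qquad(t\le\zeta).\tag{22}$$
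Apply Dynkin's formula with the test function $p_{u_0+t-s}(z-\cdot)\mathbf 1_{s\le t}$. Its time derivative cancels the term $a\varphi''$ in (19), up to $O(\eta|\varphi|_2)$. By (c), the remaining drift has $L^p$ norm at most
$$C\big(\epsilon^2|\varphi|_0+\epsilon|\varphi|_1+\eta|\varphi|_2+|\varphi|_4\big).$$

Take two space-time points and set $\ell=1+|z-z'|+|t-t'|^{1/2}$. By the usual Gaussian kernel estimates, the difference $\chi_s$ of their test functions satisfies
$$\int|\chi_s|_n\,ds\le C\sqrt\ell\int_{u_0}^{C\epsilon^{-2}}u^{-n/2-1/4}du,\qquad \int\langle\chi_s^2\rangle\,ds\le C\ell .$$
The drift therefore contributes at most $C\sqrt\ell\,(\epsilon^{1/2}+\eta\epsilon^{1/8}+\epsilon^{5/8})$. Since $\Psi(0)=1+O(\eta)$, the initial term contributes $O(\sqrt\ell\,(\eta\epsilon^{1/8}+1/G))$.

By (20), the martingale has predictable variation $O(\epsilon\ell)$ and jumps $O(\beta/G)$. The Burkholder–Rosenthal inequality [20] bounds its $L^p$ norm by a constant times the square root of the former plus the latter. Hence
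$$\|W(t,z)-W(t',z')\|_{L^p}\le C_p\sqrt{\epsilon\ell}.\tag{23}$$

With probability tending to one, the bounds (a) and (23) hold simultaneously at all sites and times, after multiplication by $\epsilon^{-0.0005}$. To see this, take $p$ large and use a union bound over all sites and a time grid of mesh $G^{-10}$. With probability tending to one, no grid interval contains two flips, and one flip changes the quantities by $O(\beta/G)$.

In particular, $W$ is uniformly close to its interpolation from a grid of mesh about one. In the variables $(T,x)$, this interpolation is tight in $C([0,T_0]\times\mathbb T)$, by (23) and Kolmogorov's criterion.

*Step 3: regularity does not fail.* On the event just described, $\|D_yX_\zeta\|=o(\eta\sqrt{\ell_y})$. If $\ell_y\le\epsilon^{-0.3}$, then (b) gives
$$\|D_y(\sigma(\zeta)-X_\zeta)\|\le C\ell_y\epsilon^{0.66}=o(\eta\sqrt{\ell_y}).$$
If $\ell_y>\epsilon^{-0.3}$, then (22) and the simultaneous form of (23) give
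$$\|D_y\sigma(\zeta)\|\le C\|D_yg(\zeta)\|_\infty+C\eta\le C\epsilon^{0.4995}\sqrt{\ell_y}+C\eta\epsilon^{-1/8}=o(\eta\sqrt{\ell_y}).$$
Thus, with probability tending to one, early stopping can only be caused by $\|g\|_\infty>K$.

*Step 4: identification.* Pass to a subsequence along which $m+v\to m_\infty$ and $(W,\epsilon^2\zeta)$ converges in law to $(\mathcal W,\zeta_\infty)$.

For smooth $\psi$ on $\mathbb T$, take $\varphi(z)=\epsilon'\psi(\epsilon'z)$, where $\epsilon'=LG/N\sim\epsilon$. Then $|\varphi|_n=O(\epsilon^n)$, so the error (7) is $o(\epsilon^2)$. By (19), (20), (22) and (d), the process
$$\int\psi\,\big(\mathcal W(T\wedge\zeta_\infty)-1\big)dx-\int_0^{T\wedge\zeta_\infty}\!\!\int\mathcal W\Big(\frac{\psi''}{24}+m_\infty\psi\Big)dx\,dT'$$
is a continuous martingale with quadratic variation $2\int_0^{T\wedge\zeta_\infty}\!\int\mathcal W^2\psi^2$. The uniform integrability needed here follows from (20).

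By martingale representation, as in Ref. [12], an extension of the probability space carries a white noise for which $\mathrm e^{-m_\infty T}\mathcal W$ solves (21) until $\zeta_\infty$. Pathwise uniqueness gives $\mathcal W=\mathrm e^{m_\infty T}\mathcal Z$ until that time.

By Step 3, the event $\zeta_\infty<T_0$ forces $\sup|m_\infty T+\log\mathcal Z|\ge2K$. Since $\mathcal Z$ is continuous and positive, its probability tends to zero as $K\to\infty$. Finally, $H_G=2g$, so (15) and (22) complete the proof. ∎

### 3.6. Discussion

#### 3.6.1. The finite-population term of the threshold

For the equation $\partial_tY=\frac12\partial_x^2Y+BY\xi$ on a circle of length $L$, the growth rate of $\log\int Y\,dx$ is
$$-\frac{B^2}{2L}-\frac{B^4}{24}$$
[21, Proposition 4.1]. The normalized profile $Y/\int Y$ and its reciprocal have supremum norms with bounded moments for $t\ge1$ [22, Theorem 2.1]. The spatial mean of $\log Y$ therefore has the same growth rate in probability.

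Equation (21) corresponds to $T=12t$ and $B^2=24$, so its rate is $-1/L-2$. The spatial mean of $H_G$ is $2\beta(\rho_C-\frac12)$, where $\rho_C$ is the fraction of cooperators. Theorem 1 now gives the following.

**Corollary 2.** *Assume (2), and let $\rho_C(T)$ be the cooperation level after $T/(\theta\epsilon^2)$ MC steps. Then*
$$\frac{2\beta}T\Big(\rho_C(T)-\frac12\Big)-(\mu+v-2)\to0$$
*in probability, when first $G\to\infty$ and then $T\to\infty$.*

The velocity $\mu+v-2$ does not contain $L$. The finite-population term in Eq. (1), obtained from identity by descent, has exactly cancelled the finite-size correction of the KPZ velocity predicted by Krug and Meakin [23]. The velocity changes sign within a relative distance $O(\delta^2G)$ of $r^\star$, although $\delta N\to\infty$.

#### 3.6.2. Inertia hinders cooperation without changing the limiting pattern

Call $H_G$ minus its spatial mean the *pattern*. By Theorem 1, its limit depends on neither $\tau$ nor $\mu$. In contrast, (13) and (14) give
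$$\frac{r^\star}G=\frac{8-4\theta}{8-\theta}+o(1),$$
which rises from $4/7$ to $1$ as inertia grows. In general, inertia also slows the clock by the factor $\theta$. The next statement shows that its harm does not require this slowdown either.

**Corollary 3.** *There are two populations satisfying (2) that differ only in their inertia and have the following properties. Observed at the same MC times, they have the same limiting pattern. Their velocities in Corollary 2 are at least $1-o(1)$ and at most $-1+o(1)$, respectively.*

**Proof.** In the first population take $\tau=-\infty$, and choose $r$ so that $\mu\to C_0+3$. In the second take $\mathrm e^\tau=w\beta^2$, with $w=\frac83(C_0+1)$.

The two values of $\theta$ are $1+o(\epsilon)$ and $1-w\epsilon+o(\epsilon)$. The clocks thus agree asymptotically, and Theorem 1 gives the same limiting pattern.

At $\theta=1$ we have $d\lambda_*/d\theta=3/2+o(1)$. By (14), the second population therefore has $\mu\to C_0+3-\frac34w=1-C_0$. The velocity bounds follow from $|v|\le C_0$. ∎

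## 4. Conclusion

For large groups on a ring, in the regime (2), the public goods game near its threshold is a KPZ growth process. The critical synergy factor is the value at which the cost of cooperation cancels a divergent drift generated by fluctuations on the scale of one group. Inertia shifts this balance and rescales time, but leaves the large-scale equation for the pattern unchanged.

The result describes the stage in which the cooperation level is within $O(1/\beta)$ of $1/2$, and it makes no claim about fixation. The constant $v$ is defined by a Gaussian expectation, which we have bounded but not evaluated. The restriction $\alpha<2/3$ makes the error in (6) negligible. We expect the theorem to extend to $\alpha<1$, but have not proved this. The two-dimensional lattices of Ref. [3] are not covered.

## Appendix A. Estimates for the neutral semigroup

The definitions give
$$\Lambda=\frac1{2G}\sum_{|y|\le R}D_yD_{-y},\qquad [f]_i\le\frac2G\sum_{|y|\le20G}\|D_yf\|_i,\qquad \|D_yf\|\le C\ell_y[f].$$
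It therefore suffices to estimate $\mathcal DS_u$, where $\mathcal D$ is a product of $n\in\{1,2\}$ differences with $|y|\le20G$.

On $\mathbb Z$, the kernel of $M^l$ is symmetric and unimodal, with maximum at most $C/(G\sqrt l)$. Hence the kernel of $D_yM^l$ has $\ell^1$ norm at most $C/\sqrt l$. We average over a Poisson number of steps, and use $S_u=S_{u/2}^2$ when $n=2$. This shows that the kernel of $\mathcal DS_u$ has $\ell^1$ norm at most $C\bar u^{-n/2}$. Projection onto the ring does not increase it.

The first line of (17) follows by translation invariance of the norm. The third follows from $\|f\|_i\le G^{-1}\sum_{|j-i|\le20G}|f_j|$.

For regular $\sigma$, averaging over the walk gives $\|\sigma-S_u\sigma\|\le C\eta\bar u^{1/4}$. For $u\ge1$, the telescoping sum
$$\mathcal DS_u\sigma=\sum_{l\ge0}\mathcal DS_{2^lu}(\sigma-S_{2^lu}\sigma)$$
then has norm at most $C\eta u^{1/4-n/2}$. For $u\le1$ the bound is immediate. This proves the second line. The arguments for the first two lines apply equally to the translation-invariant norm $\max_i\big\|\|f\|_i\big\|_{L^p}$.

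## Appendix B. Local fluctuations

**Proof of (a).** The martingales $\mathcal M_i$ are orthogonal, with jumps $\pm\beta$ and variation rates $\beta^2c_i$. Let $f=D_{-y}\mathbf 1_I$, where $|I|=zG\le41G$.

The Fourier symbol of $\Lambda$ is at least $C^{-1}\min(1,G^2\vartheta^2)$ at frequency $\vartheta\in[-\pi,\pi]$. Also, $|\hat f(\vartheta)|\le zG\min(2,|y\vartheta|)$. Hence
$$\int_0^\infty\langle(S_uf)^2\rangle\,du\le C\langle f^2\rangle+\frac{Cz^2}{GN}\sum_{\vartheta\ne0}\min(\vartheta^{-2},y^2)\le Cz\ell_y .$$
The jumps are $O(\beta/G)$, and $\beta/G\le\sqrt{\epsilon z}$. We apply the Burkholder–Rosenthal inequality to the stochastic integral and to the independent initial values. This gives
$$\|\langle\mathbf 1_ID_yX_t\rangle\|_{L^p}\le C_p\sqrt{\epsilon z\ell_y}.$$
Kolmogorov's chaining bound in the endpoints of $I$ proves (a).

**Proof of (b).** The difference $Y=\sigma-X$ satisfies $\dot Y=-\Lambda Y+(b+\Lambda\sigma)$ with $Y_0=0$. Before $\zeta$, we have $\|b+\Lambda\sigma\|\le C\eta^2$, and both $\sigma$ and $X$ are regular. Apply Duhamel's formula over the last $\Delta=\epsilon^{-2/3}$ time units, or from time zero if $t<\Delta$. By (17),
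$$[Y_t]\le C\eta\Delta^{-1/4}+C\eta^2\Delta^{1/2}\le C\epsilon^{0.66}.$$

**Proof of (c).** Put $u_1=\epsilon^{-0.1}$. For $t<\zeta$, properties (U1), (U2) and (b) give
$$U_i(\sigma(t))=\int_0^{u_1}U_i^u(X_t)\,du+O\big(\eta^4u_1^{-1/4}+u_1\eta^3\epsilon^{0.66}\big).\tag{24}$$
The error is $o(\epsilon^2)$. Similarly, $V_i(\sigma(t))=V_i(X_t)+o(\epsilon)$. Now (a) and (U1) prove (c).

**Proof of (d).** Let $\mathcal X$ be the centered Gaussian field on $\mathbb Z$, defined modulo constants, with
$$\operatorname{Var}\langle f\mathcal X\rangle=\frac\epsilon2\int_0^\infty\langle(S_uf)^2\rangle\,du\tag{25}$$
for finitely supported $f$ of zero sum. It is moment-regular by the calculation in (a). With the forms taken on $\mathbb Z$, define
$$v=\epsilon^{-2}\,\mathbb E\,U_0(\mathcal X).$$
By homogeneity, $v$ depends only on $G$ and $\tau$. By (U1), it is bounded by an absolute constant. Reflection symmetry gives $\mathbb EV_0(\mathcal X)=0$.

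By (24) and (U1), we may truncate the $u$-integrals at a fixed $u_2$. This causes an error $O(u_2^{-1/4})+o(1)$ in (d). Write $\widehat U=\epsilon^{-2}\int_0^{u_2}U^u\,du$.

Fix $\Delta\ge1$. For $s\ge\Delta$, decompose
$$X_s=S_\Delta X_{s-\Delta}+X',\qquad X'=\int_{s-\Delta}^sS_{s-t}\,d\mathcal M_t .$$
By (17), (a) and (U2), replacing $X_s$ by $X'$ changes $\widehat U_i$ by $O(u_2\Delta^{-1/4})$ in $L^2$.

Condition on the past $\mathcal F_{s-\Delta}$. The interval sums $\epsilon^{-1/2}\langle\mathbf 1_IX'\rangle$ are terminal values of martingales with jumps at most $G^{-1/2}$. Their predictable covariations are
$$\Big(\frac12+o(1)\Big)\int_0^\Delta\langle S_u\mathbf 1_I\,S_u\mathbf 1_{I'}\rangle\,du,$$
uniformly in the past. These converge, as Riemann sums, when the endpoints are measured from $i$ in units of $G$.

The moment bound $C_{p,\Delta}\sqrt{|I|/G}$ gives tightness of the interpolated partial sums of $\epsilon^{-1/2}X'$. By the martingale central limit theorem [17, Theorem 7.1.4], they converge in law, locally uniformly. The limit is the same as for the Gaussian field defined by (25) with upper limit $\Delta$.

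By (U2), we may discard large shifts, and replace the ring by $\mathbb Z$, at an arbitrarily small cost. The remaining polynomials are Lipschitz on bounded sets of partial-sum paths, uniformly in $G$, and all their moments are bounded. Their expectations under the two fields therefore differ by $o(1)$. Restoring the infinite upper limit in (25) costs another $O(u_2\Delta^{-1/4})$. Thus
$$\mathbb E\Big|\mathbb E\big(\widehat U_i(X_s)\mid\mathcal F_{s-\Delta}\big)-\mathbb E\widehat U_0(\mathcal X)\Big|\le Cu_2\Delta^{-1/4}+o(1).\tag{26}$$

Before $\zeta$, the change of $h_i$ during a time $\Delta$ is $O(\eta\Delta+\sqrt{\epsilon\Delta})$ in $L^2$. In the time average $\epsilon^2\int ds$, we may therefore replace $Z_i(s)\mathbf 1_{s<\zeta}$ by its value at time $s-\Delta$. The two exceptional intervals, $[0,\Delta]$ and $[\zeta,\zeta+\Delta]$, contribute $o(1)$ by the Cauchy–Schwarz inequality.

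Finally, the variables
$$Z_i(s-\Delta)\mathbf 1_{s-\Delta<\zeta}\Big(\widehat U_i(X_s)-\mathbb E\big(\widehat U_i(X_s)\mid\mathcal F_{s-\Delta}\big)\Big)$$
are centered, bounded in $L^2$, and uncorrelated at lags larger than $\Delta$. Their time average has variance $O(\Delta\epsilon^2)$. We combine this with (26) and let $G$, $\Delta$ and $u_2$ tend to infinity in this order. This proves (d) for $U$. The same argument applies to $\epsilon^{-1}V$. ∎
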